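# Fractal Entanglement in Dilated Recurrent Neural Network Quantum States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dilated recurrent neural network (RNN) wave functions join distant spins by paths of logarithmic length. This has prompted a comparison with the multi-scale entanglement renormalization ansatz (MERA), whose entanglement is logarithmic. We ask how much entanglement the dilated geometry actually produces. For a class of nonlinear cells whose weights are shared across sites, layers and system sizes, we prove that every balanced bipartition of $N$ spins has von Neumann entropy of order $N^\theta\log N$, and that its Rényi entropies of index above one have order $N^\theta$. The exponent solves an explicit equation and takes every value in $(0,1)$ with a single hidden unit. For linear cells we also obtain the exact leading constants, at any fixed readout strength. All two-point correlations of these states vanish as $N\to\infty$, yet for $\theta>0$ a MERA approximating them needs a stretched-exponential bond dimension. Logarithmic Rényi entropies never occur in this class, but we recover them with layer-dependent weights.

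## I. Introduction

RNN wave functions are neural quantum states that are normalized by construction and can be sampled exactly [1]. Ayub, Aboussalah and Hibat-Allah [2] recently equipped them with dilated connections [3]. In a linearized model, they derived a power-law lower bound on the first-order two-point function. They compared the effect of dilation with the passage from matrix product states to MERA [4], and suggested that dilated RNNs can accommodate logarithmic corrections to the area law. They did not examine the entanglement of their model.

Rigorous work on the entanglement of neural quantum states mostly concerns capacity. Suitably chosen weights give a volume law in restricted Boltzmann machines [5] and at least logarithmic entanglement in deep recurrent arithmetic circuits [6]. There are upper bounds in terms of the number of nonlinearities [7] or the decoder degree [8], and lower bounds on the memory that an autoregressive network needs [9]. These results do not determine the entanglement of a given recurrent network. That question has been studied numerically for random single-layer RNNs of up to 256 spins [10].

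In this work, we determine the scaling for dilated RNNs. We treat the linearized model of Ref. [2] at zero bias, without its first-order truncation, together with tanh cells and gated cells with constant gates. When the entropy grows, it generically grows as a fractional power of $N$. Such laws are known for fermions with Cantor-like Fermi seas [11], for branching MERA [12] and for certain nonunitary circuits [13]. Here the law comes from three size-independent parameters, and it holds for every balanced subset of sites.

Our lower bounds use two inequalities that turn many weak two-point correlations into entanglement. For linear cells, the resulting constant agrees with the perturbative formula of Matera, Rossignoli and Canosa for weakly correlated Gaussian bosonic states [14]. Our states are not Gaussian, so that formula predicts the answer but does not prove it.

## II. Methods

### A. Autoregressive States and Their Entropies

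Let $N=2^L$ and $x\in\{\pm1\}^N$. We consider the positive wave function
$$
\psi(x)=\sqrt{P(x)},\qquad P(x)=\prod_{n=1}^N\frac{e^{x_no_n}}{2\cosh o_n},
$$
where the logit $o_n$ depends only on $x_{<n}$. We write $C_{ij}=\mathbb E[x_ix_j]$.

If a set of sites $A$ has reduced state $\rho_A$, its Rényi entropies are $S_\alpha=(1-\alpha)^{-1}\log\operatorname{Tr}\rho_A^\alpha$. The limit $S_1$ is the von Neumann entropy. We fix $\epsilon>0$ and call $A$ *balanced* if $\epsilon N\le|A|\le(1-\epsilon)N$. It need not be an interval.

The symbols $\lesssim$ and $\asymp$ denote bounds for large $N$, with constants independent of $N$ and $A$.

### B. Dilated Recurrent Wave Functions

Each hidden unit follows the recursion
$$
h^{(0)}_n=x_{n-1},\qquad h^{(l)}_n=\Phi\big(h^{(l)}_{n-2^{l-1}},\,h^{(l-1)}_n\big),\qquad 1\le l\le L,
$$
with $x_0=0$ and $h_n^{(l)}=0$ for $n\le0$. We call the cell $\Phi(h,y)$ *admissible* if it is continuously differentiable, satisfies $\Phi(-h,-y)=-\Phi(h,y)$, and obeys
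$$
\frac{\partial_h\Phi}{\lambda},\ \frac{\partial_y\Phi}{\gamma}\in\big[e^{-a(h^2+y^2)},\,1\big]\tag{1}
$$
for some $a\ge0$ and some $\lambda,\gamma>0$ with $\lambda+\gamma\le1$. Set $v=\gamma/(1-\lambda)\le1$. The linear cell, the tanh cell and the gated recurrent unit with a constant gate are admissible:
$$
\lambda h+\gamma y,\qquad \tanh(\lambda h+\gamma y),\qquad \lambda h+(1-\lambda)\tanh(vy).
$$
The network has a fixed number $d_h$ of such units, each with its own cell. Its output is $o_n=\sum_ju_jh^{(L)}_{n,j}$, with fixed weights $u_j>0$ of any size.

Linear cells give the sign-aligned model of Ref. [2] at zero bias, with couplings $c_j=u_j\gamma_j^L$. The condition $\lambda_j+\gamma_j\le1$ keeps the total coupling bounded as $N$ grows. The expansion in Ref. [2] requires this total to be small, which we do not assume.

### C. Theoretical Scaling of the Lag Kernel

Let $p_l$ be the law of $\sum_{r=1}^l2^{r-1}G_r$, where the $G_r$ are independent and $\Pr(G_r=g)=(1-\lambda)\lambda^g$ for $g\ge0$. Here $G_r$ counts the recurrent edges that a path uses in layer $r$. Summing over paths gives the linearized kernel
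$$
J_{ni}=k_{n-i},\qquad k_m=\sum_ju_jv_j^L\,p_{L,j}(m-1).
$$
For linear cells, $o=Jx$ exactly.

For one unit, let $W(\omega)=\gamma^2/|1-\lambda e^{2\pi\mathrm i\omega}|^2$ and define
$$
\tau(t)=\lim_{L\to\infty}\frac1L\log_2\Big[2^L\!\int_0^1\prod_{l=0}^{L-1}W(2^l\omega)^t\,d\omega\Big],\qquad
\theta=\tau(1),\qquad \kappa=-\tau'(1).
$$

**Proposition 1.** *These quantities exist, with $\theta<1$ and $\kappa>0$. Put*
$$
a_r=\lambda^{2^r},\qquad \beta_r=\frac{\lambda(1-a_r^2)}{(\lambda-a_r)(1-\lambda a_r)},\qquad \zeta_r=\frac{a_r(1-\lambda^2)}{(\lambda-a_r)(1-\lambda a_r)},
$$
*and let $\mu$ be the largest positive root of*
$$
\sum_{r\ge1}(-1)^{r-1}\zeta_1\cdots\zeta_{r-1}\,\beta_r\,\mu^{-r}=1.\tag{2}
$$
*Then*
$$
\theta=\log_2\frac{2\gamma^2\mu}{1-\lambda^2}.
$$
*On the line $\gamma=1-\lambda$, the exponent $\theta$ decreases continuously and strictly from $1$ to $0$ as $\lambda$ runs over $(0,1)$.*

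The series converges doubly exponentially. On the line $\gamma=1-\lambda$, it gives $\theta\approx0.714$, $0.326$ and $0.021$ for $\lambda=0.1$, $0.25$ and $0.5$.

On this line $\sum_mp_L(m)^2\asymp N^{-(1-\theta)}$, so $1-\theta$ is the correlation dimension of the kernel. Heuristically, each pair of spins separated by a cut contributes its squared coupling to the entanglement. A kernel spread evenly over $N$ lags would then give a total of order one, whereas the dilated kernel gives $N^\theta$.

## III. Results

From now on, $\theta$ is the largest exponent among the hidden units. A unit attaining it is called *dominant*, and $\kappa$ refers to that unit. All proofs are in the Appendix.

### A. Nonlinear Cells

**Theorem 1.** *For any network of admissible cells and every balanced $A$,*
$$
S_1\asymp N^\theta\log N,\qquad S_\alpha\asymp N^\theta\quad(1<\alpha\le\infty).
$$
*At the same time, $\max_{i\ne j}|C_{ij}|\lesssim N^{-(1-\theta)/2}$.*

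There are therefore three regimes:

- For $\theta<0$, the entropies tend to zero.
- For $\theta=0$, the von Neumann entropy is logarithmic but $S_2$ is bounded, unlike in a conformal ground state.
- For $\theta>0$, which includes an open set of weights, the entropies grow as a fractional power.

The vanishing of the correlations is compatible with the lower bound of Ref. [2], whose prefactor $c_j$ tends to zero at bounded total coupling.

A state of Schmidt rank $r$ across $A$ has fidelity at most $re^{-S_\infty}$ with $\psi$. Across the middle cut, a matrix product state of bond dimension $\chi$ has rank at most $\chi$, and a one-dimensional MERA has rank at most $\chi^{O(\log N)}$ [4]. This gives the following separation.

**Corollary 1.** *Let $\theta>0$. In any ordering of the sites, a fixed positive fidelity with $\psi$ requires $\log\chi\gtrsim N^\theta$ for a matrix product state and $\log\chi\gtrsim N^\theta/\log N$ for a one-dimensional MERA.*

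### B. Linear Cells

Define the weight of a cut by $F_A=\sum_{i\in A,\,j\notin A}k_{|i-j|}^2$.

**Theorem 2.** *Suppose that the cells are linear, the dominant unit is unique, and $\theta\ge0$. Then, uniformly over balanced $A$, we have $F_A\asymp N^\theta$ and*
$$
S_1=\Big(\frac\kappa4+o(1)\Big)F_A\log N,\qquad
S_\alpha=\Big(\frac{\alpha}{4(\alpha-1)}+o(1)\Big)F_A\quad(2\le\alpha\le\infty).
$$

In particular, $S_1/S_2\sim\frac\kappa2\log N$, independently of the cut and of the readout weights. The state behaves like $F_A/4$ pairs of excitations shared across the cut, each entangled over about $N^\kappa$ modes.

### C. Layer-Dependent Weights

Theorem 1 excludes $S_2\asymp\log N$ for shared admissible cells. The logarithmic law anticipated in Ref. [2] does appear if the recurrent weights decay with depth at the right rate.

**Proposition 2.** *Take one linear unit with readout weight $1/4$ and layer weights $\lambda_l=2^{-l/2}$, $\gamma_l=1-\lambda_l$. For $A=\{1,\dots,\ell\}$ with $2\le\ell\le N/2$, we have $S_\alpha\asymp\log\ell$ for each $1<\alpha\le\infty$.*

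## IV. Conclusions

Dilated RNNs and MERA both have paths of logarithmic length, but their entanglement differs. A contiguous cut severs $O(1)$ bonds per layer of a MERA and $2^{l-1}$ recurrent edges in layer $l$ of a dilated RNN. The exponent $\theta$ measures the competition between this growth and the attenuation in each layer. With one hidden unit, an $O(N\log N)$ forward pass already describes states that no MERA of polynomial bond dimension can approximate.

Our theorems assume zero biases, monotone cells and no mixing between hidden units. They make no claim about general trained networks. We have also left open the Rényi entropies with $\alpha<1$, the leading constants for $1<\alpha<2$, and the leading constants for nonlinear cells.

## Appendix: Asymptotic Growth of the Entanglement Entropies

We first give the derivations and then collect the lemmas they use. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. The symbol $\sum_{\rm cut}$ runs over $i\in A$ and $j\notin A$. The relative entropy $D$ between two single-spin laws with logits $o,o'$ satisfies
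$$
\tfrac12(\tanh o-\tanh o')^2\le D\le\tfrac12(o-o')^2.\tag{A1}
$$

Let $J$ be a nonnegative, strictly lower triangular matrix. We say that an autoregressive law is *controlled by $J$* if:

- its logits are odd in $x$, and flipping $x_i$ changes $o_n$ by at most $2J_{ni}$;
- its conditional probabilities are at least a constant $q>0$;
- $\Gamma=\sum_{r\ge0}(J/q)^r$ has row and column sums $O(1)$.

Our networks are controlled by their kernel. The first condition follows from (1) and the chain rule. It implies $|o_n|\le u:=\sum_ju_j$, which gives the second. For the third, keeping only the attenuation of the top $s$ layers gives
$$
\sum_mk_me^{-2^sm/N}\le\sum_ju_j\Big(\frac{1-\lambda_j}{1-\lambda_j/e}\Big)^s\le\frac q2
$$
for a large fixed $s$. This weighted sum is multiplicative under convolution, and all lags in $\Gamma$ are below $N$. Hence the row and column sums of $\Gamma$ are at most $2e^{2^s}$.

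### 1. The Exponents

We use a transfer operator, as in the regularity theory of refinable functions [15]. For smooth $\varphi$ on the circle, let $\mathcal Lg(\omega)=\sum_{2\omega'=\omega}e^{\varphi(\omega')}g(\omega')$, and let $e^{\mathsf P(\varphi)}$ be its spectral radius on continuous functions. The following facts are standard [16].

- We have $\mathcal L^L1\asymp e^{L\mathsf P}$, and $\nu\mathcal L=e^{\mathsf P}\nu$ for some probability measure $\nu$.
- We have $\mathsf P=\max_m[\mathsf h(m)+\int\varphi\,dm]$ over probability measures invariant under doubling. The entropy $\mathsf h\in[0,\log2]$ is upper semicontinuous. The maximizer is unique and has full support.
- The map $t\mapsto\mathsf P(t\varphi)$ is differentiable. Its derivative at $1$ is $\int\varphi\,dm$ for this maximizer.

Take $\varphi=\log W$. The bracket defining $\tau(t)$ is $\int\mathcal L^L1$ for the potential $t\varphi$, so $\tau(t)=\mathsf P(t\varphi)/\log2$. Let $k^*$ be the contribution of the dominant unit to $k$, with Fourier series $\hat k^*$. Then
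$$
N\int|\hat k^*|^{2t}\asymp N^{\tau(t)},\qquad \|J\|_F^2\le N|k|^2\lesssim N^\theta.\tag{A2}
$$
Since $W<1$ away from $0$, full support gives $\kappa>0$ and $\theta<1$.

Now let $\gamma=1-\lambda$, so that $W=[1+4\lambda(1-\lambda)^{-2}\sin^2\pi\omega]^{-1}$. The point mass at $0$ has value zero in the variational problem and is not the maximizer, so $\theta>0$. The same formula shows that $\theta$ is continuous, strictly decreasing, and tends to $1$ as $\lambda\to0$. The maximizers satisfy $\int\log W\,dm\ge-\log2$. As $\lambda\to1$ they therefore converge to the point mass at $0$, and semicontinuity gives $\theta\to0$.

To derive (2), let $K_a=\sum_na^{|n|}e^{2\pi\mathrm in\omega}$ be the Poisson kernel. Then $\mathcal L=\frac{2\gamma^2}{1-\lambda^2}\mathcal M$, where $\mathcal M$ multiplies by $K_\lambda$ and averages over the two preimages. Averaging sends $K_a$ to $K_{a^2}$, and partial fractions give
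$$
K_\lambda K_a=\frac{\lambda(1-a^2)K_\lambda-a(1-\lambda^2)K_a}{(\lambda-a)(1-\lambda a)}.
$$
Thus $\mathcal MK_{a_r}=\beta_rK_{a_1}-\zeta_rK_{a_{r+1}}$. Integrating against $\nu$ and iterating shows that the spectral radius of $\mathcal M$ solves (2).

Conversely, a positive root $\mu'$ gives the eigenfunction $\sum_r(-\mu')^{1-r}\zeta_1\cdots\zeta_{r-1}K_{a_r}$ with eigenvalue $\mu'$. It is nonzero because its $n$th Fourier coefficient is asymptotic to $a_1^n$. No root exceeds the spectral radius, which proves Proposition 1. ∎

### 2. Two-Point Correlations

Lemma 1 and (A2) give the bound on $\max|C_{ij}|$ in Theorem 1. We also need a lower bound.

The logits increase with every spin. In the coupling of Lemma 1, the copies $x^\pm$ started from $x_i=\pm1$ therefore satisfy $x^+\ge x^-$. The martingale increment of $x_n$ at step $i$ is $(x_i-\tanh o_i)\Delta_{ni}$, where $\Delta_{ni}=\frac12\mathbb E[x_n^+-x_n^-\mid x_{<i}]\ge0$. For $n>i$,
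$$
C_{ni}=\sum_{r\le i}\mathbb E[\operatorname{sech}^2(o_r)\Delta_{nr}\Delta_{ir}]\ge\operatorname{sech}^2(u)\,\mathbb E\Delta_{ni}.
$$
Put $\nabla_io_n=\frac12(o_n|_{x_i=1}-o_n|_{x_i=-1})$. By monotonicity, $\frac12[\tanh o_n(x^+)-\tanh o_n(x^-)]$ is at least $\operatorname{sech}^2(u)\nabla_io_n(x^\pm)$, for either sign. Averaging over the sign gives
$$
C_{ni}\gtrsim\mathbb E\,\nabla_io_n.\tag{A3}
$$

The right side is the mean of $\partial o_n/\partial x_i$ when $x\sim P$ and $x_i$ is then replaced by a uniform point of $[-1,1]$. Keep only the dominant unit and expand this derivative over paths.

The kernel of that unit after $l$ layers has squared norm $O(2^{-(1-\theta)l})$. Hidden states are odd in $x$, so Lemma 1 gives $\mathbb E(h^{(l)}_m)^2\lesssim2^{-(1-\theta)l}$. Replacing one input preserves this bound. By (1) and Jensen's inequality, a path with $G_l$ recurrent edges in layer $l$ has mean weight at least
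$$
\prod_l\gamma e^{-\eta_l}(\lambda e^{-\eta_l})^{G_l},
$$
where $\eta_l$ is a constant multiple of $2^{-(1-\theta)l}$.

Define $\tilde p_L$ like $p_L$, using the ratio $\lambda e^{-\eta_l}$ in layer $l$, and put $\tilde k_m=v^L\tilde p_L(m-1)$. Since $\sum_l\eta_l<\infty$, we have $C_{ni}\gtrsim\tilde k_{n-i}$ and $k^*_m\gtrsim\tilde k_m$. For the same reason, the Fourier series of $\tilde k$ and $k^*$ have comparable moduli, so $|\tilde k|^2\asymp N^{\theta-1}$. For balanced $A$, Lemma 3 now gives
$$
\sum_{\rm cut}C_{ij}^2\asymp\sum_{\rm cut}k^*_{|i-j|}C_{ij}\asymp\sum_{\rm cut}(k^*_{|i-j|})^2\asymp F_A\asymp N^\theta.\tag{A4}
$$
The upper bounds here follow from Lemma 1 and (A2).

### 3. Nonlinear Cells

*Rényi upper bound.* Let $P^0$ have logits $o^0$ and factorize across the cut. Let $\bar P$ have logits $(o+o^0)/2$. Jensen's inequality, the chain rule and (A1) give
$$
S_\infty\le-2\log\sum_x\sqrt{PP^0}\le D(\bar P\|P)+D(\bar P\|P^0)\le\tfrac14\mathbb E_{\bar P}|o-o^0|^2.\tag{A5}
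$$
For $o^0=0$, the law $\bar P$ is controlled by $J$. Lemma 1 then gives $S_\infty\lesssim N^\theta$.

*Rényi lower bound.* Let $Q=P\otimes P$ be the law of two replicas $(x,x')$, and let $\Sigma$ exchange their spins in $A$. The swap identity [17] reads $e^{-S_2}=\sum\sqrt{Q\,(Q\circ\Sigma)}$. Hence
$$
R=e^{S_2}\sqrt{Q\,(Q\circ\Sigma)}
$$
is a $\Sigma$-invariant probability law, and $D(R\|Q)=S_2$.

Put $z=x-x'$ and $V=\sum_{\rm cut}C_{ij}^2$. The form $\sum_{\rm cut}C_{ij}z_iz_j$ changes sign under $\Sigma$. Its mean is therefore $0$ under $R$, while it is $2V$ under $Q$. Lemma 2(ii) gives $V\lesssim\sqrt{VS_2}+S_2$, that is,
$$
S_2\gtrsim\sum_{\rm cut}C_{ij}^2.\tag{A6}
$$
This holds for every controlled law and every $A$. Since $S_2/2\le S_\infty\le S_\alpha\le\frac{\alpha}{\alpha-1}S_\infty$, the Rényi statement of Theorem 1 follows from (A4).

*Von Neumann upper bound.* Let $b_i=|+\rangle\langle-|_i$ lower spin $i$ in the $\sigma^x$ basis, and let $\mathcal N=\sum_i\|b_i\psi\|^2$. If $x^{(i)}$ denotes $x$ with spin $i$ flipped, then
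$$
(b_i\psi)(x)=\tfrac12x_i\big[\psi(x)-\psi(x^{(i)})\big].\tag{A7}
$$
The law $P(x^{(i)})$ is autoregressive. Its $i$th logit is $-o_i$, and its later logits differ from $o_n$ by at most $2J_{ni}$. Using $\sum(\sqrt P-\sqrt{P'})^2\le D(P\|P')$ and (A1), we find
$$
\mathcal N\le\tfrac12\mathbb E|o|^2+\tfrac12\|J\|_F^2\lesssim N^\theta.
$$
Subadditivity and concavity of the binary entropy give $S_1\le\mathcal N\log(eN/\mathcal N)\lesssim N^\theta\log N$.

*Von Neumann lower bound.* If $\theta<0$, the largest Schmidt weight is $1-w$ with $w\asymp N^\theta$. Then $S_1\ge w\log(1/w)$ suffices.

Let $\theta\ge0$ and $0<\delta<\kappa/3$, and take $J'$ from Lemma 4. Let $M$ be the $A\times A^c$ block of $J'+J'^\top$, normalized so that $\|M\|_F=1$. By (A4),
$$
\|M\|^2\lesssim N^{-\theta-\kappa+\delta},\qquad \langle M,C_{AA^c}\rangle\asymp N^{\theta/2}.
$$
Lemma 5 with $r=\lceil N^{\theta+\delta}\rceil$ and $t=N^{\kappa-3\delta}$ gives
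$$
S_1\ge\Big(\frac{\kappa-3\delta}4-o(1)\Big)\langle M,C_{AA^c}\rangle^2\log N.\tag{A8}
$$
This completes the proof of Theorem 1. ∎

### 4. Linear Cells

Write $M\approx M'$ if $\|M-M'\|_F=o(N^{\theta/2})$. We use the same notation for families of state vectors, summing the squared norms over the family. The dominant unit is unique, so the matrices of Lemma 4 satisfy $J\approx J'\approx J''$.

Let $J^A$ and $H$ retain only those entries of $J$ and $J'$ that cross the cut. Then $\|J^A\|_F^2=F_A$, $J^A\approx H$ and $\|H\|=o(1)$.

Suppose that $\|M\|_F\lesssim N^{\theta/2}$ and $M\approx M_0$ with $\|M_0\|=o(1)$. Splitting off $M_0$ shows that
$$
MM'\approx0\quad\text{whenever }\|M'\|\lesssim1\text{ and }\|M'\|_F\lesssim N^{\theta/2}.\tag{A9}
$$
Taking $M'=C-I$ gives, for every law controlled by $J$,
$$
\mathbb E|Mx|^2=\|M\|_F^2+o(N^\theta).\tag{A10}
$$

*Rényi upper bound.* The logits $o^0=(J-J^A)x$ define a law that factorizes across the cut, and the corresponding $\bar P$ is controlled by $J$. Equations (A5) and (A10) give $S_\infty\le F_A/4+o(N^\theta)$.

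*Rényi lower bound.* Reveal the replicas in the order $x_1,x_1',x_2,x_2',\dots$. Write their conditional means under $R$ as $\tanh o_n+\xi_n$ and $\tanh o_n'+\xi_n'$. By (A1), $\mathbb E_R|\xi-\xi'|^2\le4S_2$.

Put $f=\tanh o-o$ and $f'=\tanh o'-o'$, componentwise. The form $z\cdot Hz$ is odd under $\Sigma$, and $H$ is strictly lower triangular. Therefore
$$
0=\mathbb E_R[Jz\cdot Hz]+\mathbb E_R[(f-f')\cdot Hz]+\mathbb E_R[(\xi-\xi')\cdot Hz].\tag{A11}
$$
The matrices $J^\top H$ and $H^\top H$ have operator norm $o(1)$ and are $\approx0$. Since $D(R\|Q)\lesssim N^\theta$, Lemmas 1 and 2(ii) show that $\mathbb E_R[Jz\cdot Hz]$ and $\mathbb E_R|Hz|^2$ both equal $2F_A+o(N^\theta)$.

For the middle term, fix $s>0$ and let $\varphi$ be the distance from $Hz$ to the cube $[-s,s]^N$. It is convex, with Lipschitz constant $o(1)$. By Lemma 1,
$$
\mathbb E_Q\varphi^2\le s^{-2}\sum_n\mathbb E_Q(Hz)_n^4\lesssim s^{-2}\|H\|^2\|H\|_F^2=o(N^\theta).
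$$
Lemma 2(i) gives $\mathbb E_R\varphi^2=o(N^\theta)$ and $\mathbb E_R|o|^2\lesssim N^\theta$. Since $|f_n|\le\min(|o_n|,o_n^2)$, we have $|f\cdot Hz|\le s|o|^2+|o|\varphi$, and likewise for $f'$. As $s$ is arbitrary, the middle term is $o(N^\theta)$.

Cauchy–Schwarz in the last term of (A11) now yields $S_2\ge F_A/2-o(N^\theta)$. Monotonicity of the Schatten norms gives $S_2/2\le\frac{\alpha-1}\alpha S_\alpha\le S_\infty$ for $\alpha\ge2$. This proves the Rényi formula.

*Von Neumann lower bound.* For $n>i$, we have $C_{ni}=(JC)_{ni}+\mathbb E[f_nx_i]$. By (A9), $JC\approx J$. By Lemma 1,
$$
\sum_{n,i}(\mathbb E f_nx_i)^2\le\|C\|\sum_n\mathbb Ef_n^2\lesssim N|k|^6=o(N^\theta).
$$
Thus $C\approx I+J+J^\top$, and $\langle M,C_{AA^c}\rangle^2=F_A+o(N^\theta)$ in (A8). Letting $\delta\to0$ gives the required bound.

*Von Neumann upper bound.* Write $\psi(x^{(i)})=e^{-x_i\phi_i}\psi(x)$. Taylor expansion of $\log\cosh$ gives
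$$
\phi_i=\big((J+J^\top)x-J^\top\tanh o\big)_i+O(|k|^2).
$$
The $\phi_i$ are uniformly bounded, and Lemma 1 gives $\sum_i\mathbb E\phi_i^4\lesssim N|k|^4=o(N^\theta)$. Also, $J^\top J\approx0$ by (A9), so $\mathbb E|J^\top\tanh o|^2=o(N^\theta)$. Inserting these estimates in (A7), we obtain
$$
b\psi\approx Zx\,\psi,\qquad Z=\tfrac12(J+J^\top).\tag{A12}
$$

Embed each qubit in an oscillator by $|+\rangle\mapsto|0\rangle$ and $|-\rangle\mapsto|1\rangle$. Then $b_i$ acts on $\psi$ as the annihilation operator. Let $\hat x_i=b_i+b_i^\dagger$ on the oscillator. The vectors $(\hat x_i-x_i)\psi=\sqrt2\,|2\rangle\langle1|_i\psi$ are mutually orthogonal, and their squared norms sum to $2\mathcal N$.

Let $Y$ be the $A\times A$ block of $\frac12(J'+J'^\top)$, so that $\|Y\|=o(1)$. The operators
$$
\tilde b=(I-2Y)^{-1/2}(b_A-Y\hat x_A)
$$
satisfy the canonical commutation relations, because $Y$ is symmetric and $(I-Y)^2-Y^2=I-2Y$. They therefore arise from $b_A$ by a Bogoliubov unitary acting on $A$ alone. The orthogonality above gives $Y\hat x_A\psi\approx Yx_A\psi$, so (A12) becomes
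$$
\tilde b\,\psi\approx Z_{AA^c}\,x_{A^c}\psi.
$$

By (A10), the total occupation of the new modes is $F_A/4+o(N^\theta)$. Since $J\approx J''$, we can rotate the modes so that all but $o(N^\theta)$ of this occupation lies in at most $2N^{\theta+\kappa+\delta}$ of them.

Comparison with a thermal state shows that a mode with occupation $n$ has entropy at most $n\log(1/y)-\log(1-y)$, for any $0<y<1$. Choose $y=N^{-\kappa-\delta}$ for the selected modes and $y=1/N$ for the others. Subadditivity gives
$$
S_1\le\tfrac14(\kappa+\delta)F_A\log N+o(N^\theta\log N).
$$
Letting $\delta\to0$ proves Theorem 2. ∎

### 5. Layer-Dependent Weights

In Proposition 2, $\sum_mk_m=1/4<q=(1-\tanh\frac14)/2$, so the law is controlled by $J$. Equations (A3) and (A6) give $S_2\gtrsim F_A$. Equation (A5) with $o^0=(J-J^A)x$ gives $S_\infty\lesssim F_A$. It remains to estimate
$$
F_A=\sum_{m<N}\min(m,\ell,N-m)\,k_m^2.
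$$
Since $\prod_l(1-\lambda_l)$ is bounded below, $p_L(2^{l-1})\gtrsim2^{-l/2}$. Each $l$ with $2^{l-1}<\ell$ contributes at least a constant, so $F_A\gtrsim\log\ell$.

For the upper bound, define a seminorm on Fourier series by
$$
[g]^2=\sum_m\min(|m|,\ell)|g_m|^2=\frac12\iint|g(\omega+\omega')-g(\omega)|^2\,\frac{\sin^2\pi\ell\omega'}{\sin^2\pi\omega'}\,d\omega\,d\omega'.
$$
We have $\hat p_L=e^g$ with $\operatorname{Re}g\le0$, and the exponential is 1-Lipschitz on the left half-plane. Expanding $g=\sum_l\log[\gamma_l/(1-\lambda_le^{2\pi\mathrm i2^{l-1}\omega})]$ gives
$$
[\hat p_L]\le[g]\le\sum_{j\ge1}\frac1j\Big(\sum_{l\ge1}2^{-jl}\min(j2^{l-1},\ell)\Big)^{1/2}\lesssim\sqrt{\log\ell}.
$$
Hence $F_A\le1+[\hat p_L]^2\lesssim\log\ell$. ∎

### 6. Auxiliary Lemmas

Lemma 1 is a standard coupling estimate [18]. Lemma 2 adapts Marton's transport method [19], and its second part parallels Adamczak's inequality for quadratic forms [20].

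**Lemma 1 (Concentration).** *Let $P$ be controlled by $J$. If flipping $x_i$ changes $g$ by at most $2c_i$, then $\mathbb E|g-\mathbb Eg|^p\lesssim|c|^p$ for each fixed $p\ge1$. Moreover,*
$$
\|C\|\lesssim1,\qquad\|C-I\|_F\lesssim\|J\|_F,\qquad\max_{i\ne j}|C_{ij}|\lesssim\max_{i,j}J_{ij}.
$$

*Proof.* Fix $x_{<i}$ and generate two continuations $x^\pm$ from $x_i=\pm1$, using the same uniform random numbers. Their disagreement probabilities satisfy $d_i=1$ and $d_n\le\sum_jJ_{nj}d_j$ for $n>i$. Hence $d_n\le\Gamma_{ni}$.

The $i$th martingale increment of $g$ is thus at most $2(\Gamma^\top c)_i$ in modulus, and Azuma's inequality gives the moment bound. Orthogonality of the increments gives $|C_{ij}|\le4(\Gamma\Gamma^\top)_{ij}$. The remaining claims follow from $C_{ii}=1$ and $\Gamma-I=\Gamma J/q$. ∎

**Lemma 2 (Change of measure).** *Let $Q$ be a controlled law, such as $P\otimes P$ with interleaved replicas. Let $R$ be any law on the same spins $y$, and put $D=D(R\|Q)$.*

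*(i) If $\varphi\ge0$ is convex and $\Lambda$-Lipschitz, then $(\mathbb E_R\varphi^2)^{1/2}\le(\mathbb E_Q\varphi^2)^{1/2}+O(\Lambda\sqrt D)$.*

*(ii) For every real matrix $M$,*
$$
|\mathbb E_R\,y^\top My-\mathbb E_Q\,y^\top My|\lesssim\|M\|_F\sqrt D+\|M\|D.
$$

*Proof.* Let $t_n(Y)$ be the total variation distance between the two conditional laws of spin $n$ given $Y_{<n}$. Pinsker's inequality gives $\mathbb E_R|t|^2\le D/2$.

Generate $Y\sim R$ and $X\sim Q$ together, using a maximal coupling at each step. The two conditional laws at step $n$ differ by at most $t_n+\sum_jJ_{nj}\mathbf 1[X_j\ne Y_j]$. Given also the new value of either spin, the probability of disagreement is at most $1/q$ times this quantity. Conditioning on the later values of that same sequence changes nothing, since each sequence evolves by its own conditional laws.

The vector $d^Y_n=\Pr(X_n\ne Y_n\mid Y)$ therefore satisfies $d^Y\le(t+Jd^Y)/q$, so $d^Y\le\Gamma t/q$. Similarly, $d^X\le\Gamma\,\mathbb E[t\mid X]/q$. By Cauchy–Schwarz, for any vector $g$ that depends on $X$ alone or on $Y$ alone,
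$$
|\mathbb E\,g\cdot(Y-X)|\lesssim\sqrt{D\,\mathbb E|g|^2}.
$$
For (i), apply this to the subgradient inequality $\varphi(Y)^2-\varphi(X)^2\le2\varphi(Y)\nabla\varphi(Y)\cdot(Y-X)$, and solve the resulting quadratic inequality.

For (ii), take $M$ symmetric and write $Y^\top MY-X^\top MX=(MY+MX)\cdot(Y-X)$. Lemma 1 gives $\mathbb E|MX|^2\lesssim\|M\|_F^2$, and (i) gives $\mathbb E|MY|^2\lesssim\|M\|_F^2+\|M\|^2D$. ∎

**Lemma 3 (Weight of a balanced cut).** *Define $p_L$ with layer-dependent ratios in a fixed interval $[\lambda_-,\lambda_+]\subset(0,1)$. For balanced $A$,*
$$
\sum_{\rm cut}p_L(|i-j|-1)^2\gtrsim N|p_L|^2.
$$

*Proof.* Let $B_r$ count the pairs at distance $r$ in $\{1,\dots,N\}$ that the cut separates. Note that $B_{r+t}\le B_r+B_t$. Fix a large integer $s$ and set
$$
T=2^{L-s-1},\qquad w_r=\frac{p_{L-s}(r-1)^2}{|p_{L-s}|^2},\qquad\mathcal E=\sum_rw_rB_r.
$$
We have $p_L\ge(1-\lambda_+)^sp_{L-s}$ and $|p_L|\le|p_{L-s}|$. It is therefore enough to bound $\mathcal E/N$ below for one fixed $s$. The constants that follow are independent of $s$.

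Adding one recurrent edge to a path shows that
$$
w_{r+2^l}\ge\lambda_-^2w_r\qquad(2^l\le T).\tag{A13}
$$
The logarithmic derivative of $\hat p_{L-s}$ is $O(T)$, so Parseval's identity gives $\sum_rrw_r\lesssim T$. For large $s$, at least half of the mass of $w$ thus lies on $r\le N/4$.

*Distance $T$.* Take a separated pair $(i,i+T)$ and $r\le N/4$. At least one of the sites $i-r$ and $i+T+r$ lies in the chain, and it is separated from one member of the pair. Thus $B_T\le2(B_r+B_{r+T})$. Averaging against $w$ and using (A13) gives $B_T\lesssim\mathcal E$.

*Distances $t\le T$.* Put $e_r(\omega)=|1-e^{2\pi\mathrm ir\omega}|^2$ for $|\omega|\le\frac12$. From $e_{2^l}\le2e_r+2e_{r+2^l}$ and (A13), we get $e_{2^l}\lesssim\sum_rw_re_r$ whenever $2^l\le T$. If $T|\omega|\le\frac12$, then $e_t\le e_T$. Otherwise some such $2^l|\omega|$ lies in $(\frac14,\frac12]$, and $e_t\le4\le2e_{2^l}$. In both cases $e_t\lesssim\sum_rw_re_r$.

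Integrate this inequality against $|\hat{\mathbf 1}_A|^2$. Since $B_r\le\int e_r|\hat{\mathbf 1}_A|^2\le B_r+2r$, we obtain $B_t\lesssim\mathcal E+T$.

By subadditivity, every $B_r$ is $O(2^s\mathcal E+2^{-s}N)$. On the other hand, $\sum_{r<N}B_r=|A||A^c|\ge\epsilon N^2/2$. Taking $s$ large in terms of $\epsilon$ proves the claim. ∎

**Lemma 4 (Typical singular values).** *Let $J^*_{ni}=k^*_{n-i}$ and $\delta>0$. For large $N$, there are real matrices $J'$ and $J''$, both within $o(N^{\theta/2})$ of $J^*$ in Frobenius norm, such that $J'$ is strictly lower triangular and*
$$
\|J'\|^2\le N^{-\kappa+\delta},\qquad\operatorname{rank}J''\le N^{\theta+\kappa+\delta}.
$$

*Proof.* An $N\times N$ Toeplitz matrix with symbol $g$ has operator norm at most $\sup|g|$ and squared Frobenius norm at most $N\int|g|^2$. By (A2), the frequencies where $|\hat k^*|^2>N^{-\kappa+\delta/2}$ contribute $O(N^{\tau(1+s)+s(\kappa-\delta/2)})$ to $N\int|\hat k^*|^2$. Since $\tau'(1)=-\kappa$, this is $o(N^\theta)$ for a small fixed $s>0$. Using $\tau(1-s)$, the same holds for the frequencies where $|\hat k^*|^2<N^{-\kappa-\delta/2}$.

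To obtain $J'$, delete the first set of frequencies from the symbol and keep the strictly lower triangle. The truncation does not increase the Frobenius error. It multiplies the operator norm by at most $L$, because the triangle is a sum of $L$ direct sums of dyadic blocks.

To obtain $J''$, divide the circle into $N$ equal arcs and keep those on which $\sup|\hat k^*|^2\ge N^{-\kappa-\delta/2}$. The function $\log|\hat k^*|$ varies by $O(1)$ on each arc, so only $O(N^{\theta+\kappa+\delta/2})$ arcs are kept. An arc starting at $\omega_0$ contributes the matrix with entries $\int\hat k^*(\omega)e^{-2\pi\mathrm i(n-i)\omega}d\omega$, integrated over the arc.

Replace $e^{-2\pi\mathrm in(\omega-\omega_0)}$ by its Taylor polynomial of degree $L$. The resulting matrix has rank at most $L+1$. The error in each entry is $O((2\pi)^L/L!)$, which is smaller than any power of $N$. Sum over the kept arcs and take the real part. ∎

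**Lemma 5 (Entropy from pair correlations).** *Let $\psi$ be any real state of $N$ qubits, with $C_{ij}=\langle\sigma_i^z\sigma_j^z\rangle$ and $\mathcal N=\sum_i\|b_i\psi\|^2$. Let $M$ be a real $A\times A^c$ matrix with $\|M\|_F=1$. For every integer $1\le r\le1/(2\|M\|^2)$ and every $t>0$,*
$$
S_1\ge\Big(\tfrac12\langle M,C_{AA^c}\rangle-\frac{3\mathcal N}{\sqrt r}\Big)_+^2\log(1+t)-2r^2t\|M\|^2.
$$

*Proof.* Embed the qubits in oscillators as above. The singular value decomposition of $M$ gives singular values $s_k$, orthonormal modes $a_k$ in $A$, and orthonormal modes $c_k$ in $A^c$. In these modes,
$$
\tfrac12\langle M,C_{AA^c}\rangle=\sum_ks_k\langle a_kc_k\rangle+\sum_ks_k\langle a_k^\dagger c_k\rangle.
$$
The second sum is at most $\|M\|\mathcal N\le\mathcal N/\sqrt r$.

Distribute the indices among $r$ groups, always adding the next weight $s_k^2$ to the lightest group. The final weights satisfy $1/(2r)\le w_j\le2/r$. For group $j$, put $\Pi_j=w_j^{-1/2}\sum_{k\in j}s_ka_kc_k$. Let $\Omega_j$ project the modes of that group onto the unit vector $\Pi_j^\dagger|0\rangle$. The $\Omega_j$ commute, and each of these vectors has Schmidt weights at most $2r\|M\|^2$.

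Let $\mathcal N_j$ be the mean occupation of group $j$, and let $E_j$ project onto the complement of its vacuum. Then $|\langle(1-E_j)\Pi_j\rangle|\le\langle\Omega_j\rangle^{1/2}$. Moreover, $\|a_k^\dagger E_j\psi\|^2\le2\mathcal N_j$ for $k\in j$, so Cauchy–Schwarz gives $|\langle E_j\Pi_j\rangle|\le\sqrt2\,\mathcal N_j$. Multiplying by $\sqrt{w_j}$ and summing, we find
$$
\tfrac12\langle M,C_{AA^c}\rangle\le\Big(\sum_j\langle\Omega_j\rangle\Big)^{1/2}+\frac{3\mathcal N}{\sqrt r}.\tag{A14}
$$

Let $\sigma$ be the separable state obtained by dephasing $\psi$ in its Schmidt basis. It satisfies $D(\psi\|\sigma)=S_1$ [21]. In any separable state, a product of $m$ distinct projectors $\Omega_j$ has mean at most its largest Schmidt weight, and hence at most $(2r\|M\|^2)^m$.

Measure all the $\Omega_j$. Data processing and the Gibbs variational inequality give
$$
S_1\ge\log(1+t)\sum_j\langle\Omega_j\rangle-\log\operatorname{Tr}\Big[\sigma\prod_j(1+t\Omega_j)\Big].
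$$
The trace is at most $(1+2rt\|M\|^2)^r$. Together with (A14), this proves the lemma. ∎

## References

1. M. Hibat-Allah, M. Ganahl, L. E. Hayward, R. G. Melko and J. Carrasquilla, Phys. Rev. Res. **2**, 023358 (2020).
2. A. B. Ayub, A. M. Aboussalah and M. Hibat-Allah, "Geometry-induced long-range correlations in recurrent neural network quantum states," arXiv:2604.08661.
3. S. Chang et al., "Dilated recurrent neural networks," arXiv:1710.02224.
4. G. Vidal, Phys. Rev. Lett. **101**, 110501 (2008).
5. D.-L. Deng, X. Li and S. Das Sarma, Phys. Rev. X **7**, 021021 (2017).
6. Y. Levine, O. Sharir, N. Cohen and A. Shashua, Phys. Rev. Lett. **122**, 065301 (2019).
7. N. Paul, "Bound on entanglement in neural quantum states," arXiv:2510.11797.
8. T. Wang, N. Paul and L. Fu, "Entangling power of neural networks," arXiv:2608.05293.
9. Y. Lu, S. Bharadwaj, D. Rathore and D. Luo, "Information-theoretic scaling laws of neural quantum states," arXiv:2603.23468.
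10. A. Jreissaty, H. Zhang, J. C. Quijano, J. Carrasquilla and R. Wiersema, "Entanglement and optimization within autoregressive neural quantum states," arXiv:2509.12365.
11. M. Fannes, B. Haegeman and M. Mosonyi, J. Math. Phys. **44**, 6005 (2003).
12. G. Evenbly and G. Vidal, "Scaling of entanglement entropy in the (branching) multi-scale entanglement renormalization ansatz," arXiv:1310.8372.
13. M. Ippoliti, T. Rakovszky and V. Khemani, "Fractal, logarithmic and volume-law entangled non-thermal steady states via spacetime duality," arXiv:2103.06873.
14. J. M. Matera, R. Rossignoli and N. Canosa, "Entanglement and area laws in weakly correlated gaussian states," arXiv:1211.0581.
15. A. Cohen and I. Daubechies, Rev. Mat. Iberoam. **12**, 527 (1996).
16. F. Przytycki and M. Urbański, *Conformal Fractals: Ergodic Theory Methods* (Cambridge University Press, 2010).
17. M. B. Hastings, I. González, A. B. Kallin and R. G. Melko, Phys. Rev. Lett. **104**, 157201 (2010).
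18. J.-R. Chazottes, P. Collet, C. Külske and F. Redig, Probab. Theory Relat. Fields **137**, 201 (2007).
19. K. Marton, Geom. Funct. Anal. **6**, 556 (1996).
20. R. Adamczak, Electron. Commun. Probab. **20**, no. 72 (2015).
21. V. Vedral and M. B. Plenio, Phys. Rev. A **57**, 1619 (1998).
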